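\documentclass[a4paper,11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\noindent{\sf #1}}
\DeclareMathOperator{\rg}{rg}

\title{On the Identification of a Distribution from the Dependence\\ between Quantile and Dispersion Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For an iid sample of fixed size $n\ge2$, the copula of a quantile estimator and a dispersion estimator does not change when the parent distribution is shifted or rescaled. We prove converses of this fact. A continuous distribution whose support is an interval is determined, up to location and scale and among all continuous distributions, by the copula of any one sample quantile and the sample variance (or the sample mean absolute deviation). No density and no moment is needed. Among continuous distributions with interval support, the same holds for the sample quantile of order $1/2$ and the sample median absolute deviation. We then show that, for $n\ge3$, every distribution with a positive $C^4$ density on an open interval (and no mass outside it) is determined up to location and scale, among all continuous distributions, by the copula of the sample mean and the sample variance. Thus the Geary--Lukacs characterization of the normal law, which concerns the independence copula, has a counterpart for each such distribution. The sample mean plus a non-zero multiple of the standard deviation is treated among positive $C^1$ densities on $\R$. Cantor-type distributions show that regularity cannot be dropped altogether.

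\bigskip
\noindent\emph{2020 AMS classification}: 62E10; 62H05; 62G30
\end{abstract}

\section{Introduction and Notation}

The dependence between quantile estimators and dispersion estimators computed on one iid sample was studied by Br\"autigam and Kratz \cite{BK19}, motivated by questions in financial risk measurement. They pair the sample quantile and the location-scale quantile estimator with the sample variance, the mean absolute deviation (MAD) and the median absolute deviation (MedianAD), and obtain Gaussian limits (see \cite{BK19b} for GARCH processes). The limiting correlation has two invariances: it is unaffected by smooth increasing functions of the two estimators with non-zero derivatives, and by the location and scale of the parent distribution. These authors also compare how well the correlations discriminate between distributions. They prefer the MAD to the MedianAD, because the latter gives the same correlation with the sample quantile for all regular symmetric laws.

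At a finite sample size, the object that has both invariances exactly is the copula of the two estimators. How much does it say about the parent distribution? One might expect little. Its Gaussian limit has a single parameter, and the copula of two sample quantiles is the same for every continuous parent.

The known answers concern the independence copula. Independence of the sample mean and the sample variance characterizes the normal law. This is due to Geary \cite{Geary} and Lukacs \cite{Lukacs}, and without moment conditions to Kawata and Sakamoto \cite{KS} and Zinger \cite{Zinger}. For positive continuous densities, Anosov's theorem \cite{Anosov,KLR} allows the variance to be replaced by the range, the MAD and similar statistics; see Hwang and Hu \cite{HH} and Hu and Lin \cite{HL}. Independence of the minimum and the differences leads to the exponential law \cite{Ferguson}, and James \cite{James} classified the independent pairs of size and shape variables. For other copulas, the closest work we know of is on post-nonlinear mixtures \cite{TJ,AJ}. There one observes monotone distortions of as many linear forms as there are sources, which resembles our problem for the mean when $n=2$. To our knowledge, the question has not been settled for any pair of estimators considered here and a general $n$.

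We show that, under the conditions below, \emph{the two invariances are the only ones: the copula at a single sample size determines the parent distribution up to location and scale.} For a sample quantile with the variance or the MAD, it suffices that the parent be continuous with interval support. For the sample mean with the variance, it suffices that $n\ge3$ and that the parent have a positive $C^4$ density on an interval. In both cases the competing distribution is only assumed continuous. For instance, each Student, gamma, lognormal or uniform law is characterized by the dependence between its sample mean and sample variance, as the normal law is by their independence.

Section~\ref{sec:main} states the results, first for historical estimation and then for the location-scale quantile estimator, and discusses their conditions and the methods. Section~\ref{sec:ex} gives examples and counterexamples, and Section~\ref{sec:concl} concludes. The proofs of the main results are in the Appendix.

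\subsection*{Notation}

Fix $n\ge2$. Throughout, $F$ and $G$ are continuous distribution functions, and $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ are iid samples from $F$ and $G$. We also write $F(A)$ for the mass of a set $A$. The two laws are \emph{of the same type} if $G(\lambda x+m)=F(x)$ for all $x$, for some $\lambda>0$ and $m\in\R$. For $x\in\R^n$ we denote by $x_{(1)}\le\dots\le x_{(n)}$ the ordered values, by $\bar x$ the mean and by $\rg(x)=x_{(n)}-x_{(1)}$ the range, and we set $\one=(1,\dots,1)$.

A \emph{quantile estimator} is a continuous function $T:\R^n\to\R$ with $T(\lambda x+m\one)=\lambda T(x)+m$ for $\lambda>0$, $m\in\R$. The two examples in \cite{BK19} are the sample quantile $x_{(k)}$, where $k=\lceil np\rceil$, and the location-scale estimator $\bar x+\kappa\hat\sigma_n$. Here $\hat\sigma_n$ is the sample standard deviation and $\kappa$ is a fixed constant (a quantile of a standardized model).

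A \emph{dispersion estimator} is a continuous, permutation invariant function $D:\R^n\to[0,\infty)$ with $D(\lambda x+m\one)=|\lambda|D(x)$ for $\lambda,m\in\R$. It is \emph{definite} if it vanishes only on constant vectors. By compactness there is then a constant $L$ such that
\begin{equation}\label{eq:L}
\rg(x)/L\le D(x)\le L\rg(x).
\end{equation}
The standard deviation, the MAD $\frac1n\sum|x_i-\bar x|$, the $r$-th root of the $r$-th absolute central sample moment, the range and Gini's mean difference are definite. Taking a root does not affect copulas, so we speak of the variance when $D=\hat\sigma_n$. The MedianAD is the median of the $|x_i-\hat\nu|$, where $\hat\nu$ is the median of the $x_i$ and both medians average the two middle values when $n$ is even. It is not definite for $n\ge3$.

\section{Identification from the Joint Behaviour of the Estimators}\label{sec:main}

Given $T$ and $D$, we say that $G$ shares the dependence of $F$ if
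\begin{equation}\tag{S}
\big(a(T(X)),\,b(D(X))\big)\overset{d}{=}\big(T(Y),\,D(Y)\big)\quad\text{for some non-decreasing functions }a,b.
\end{equation}
Nothing else is assumed about $a$ and $b$. If $T(X)$ and $D(X)$ have continuous laws, they have a unique copula $C_F$, and (S) holds exactly when $C_F$ is also a copula of $(T(Y),D(Y))$. These laws are continuous for every continuous $F$ when $T$ is a sample quantile or the mean and $D$ is the variance, the MAD or the MedianAD. Indeed, each level set lies in the zero set of a non-zero polynomial. They are also continuous whenever $F$ has a density and $D$ is definite, by \eqref{eq:polar} below.

We use two conditions on a continuous distribution:
\begin{itemize}
\item[$(I)$] its support is an interval;
\item[$(P_r)$] it has a density that is positive and $C^r$ on an open interval, and zero outside it.
\end{itemize}
The intervals may be unbounded, and nothing is required of the density near their ends.

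\subsection{Historical Estimation}\label{ssec:hist}

\begin{theorem}\label{th:hist}
Let $n\ge2$, $1\le k\le n$ and $T(x)=x_{(k)}$. Let $F$ and $G$ be continuous, and let $F$ satisfy $(I)$. Assume one of the following:
\begin{itemize}
\item[(a)] $D$ is definite;
\item[(b)] $D$ is the MedianAD, $k\in\{\lceil n/2\rceil,\lfloor n/2\rfloor+1\}$, and $G$ satisfies $(I)$.
\end{itemize}
Then \textup{(S)} holds if and only if $F$ and $G$ are of the same type.
\end{theorem}

The distribution also depends continuously on the copula.

\begin{proposition}\label{pr:cont}
Let $T(x)=x_{(k)}$ and let $D$ be the variance or the MAD. Let $F,G_1,G_2,\dots$ be continuous, with $F$ satisfying $(I)$. Then $C_{G_j}\to C_F$ pointwise if and only if the $G_j$, suitably shifted and rescaled, converge weakly to $F$.
\end{proposition}

\subsection{Location-Scale Quantile}\label{ssec:ls}

We begin with $\kappa=0$, that is, with the sample mean. This is the most delicate case.

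\begin{theorem}\label{th:mean}
Let $T(x)=\bar x$, let $F$ satisfy $(P_4)$, and let $G$ be any continuous distribution. Assume one of the following:
\begin{itemize}
\item[(a)] $n\ge2$, $D$ is definite, and the support of $F$ is $\R$;
\item[(b)] $n\ge3$ and $D$ is the variance.
\end{itemize}
Then \textup{(S)} holds if and only if $F$ and $G$ are of the same type.
\end{theorem}

For other estimators we assume that both distributions have densities.

\begin{theorem}\label{th:ls}
Let $n\ge2$, let $T$ be a quantile estimator and let $D$ be definite. Let $F$ and $G$ have positive $C^1$ densities $f$ and $g$ on $\R$. Assume one of the following:
\begin{itemize}
\item[(a)] $T(x)-\bar x$ does not change sign and is not identically zero;
\item[(b)] $f$ and $g$ are $C^2$, and $(\log f)''<0$ everywhere.
\end{itemize}
Then \textup{(S)} holds if and only if $F$ and $G$ are of the same type.
\end{theorem}

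Case (a) covers $\bar x+\kappa\hat\sigma_n$ for every $\kappa\ne0$. It also covers the sample Expected Shortfall, that is, the average of the $m<n$ largest observations. Case (b) puts no further restriction on $T$.

\subsection{Discussion}

\paragraph{Remarks -} Proposition~\ref{pr:cont} has a statistical meaning. Suppose that the two estimators are computed on $l$ disjoint samples of size $n$, as in the simulation study of \cite{BK19}, and that only the ranks within each of the two series are kept. The empirical copula converges to $C_F$ uniformly, almost surely, as $l\to\infty$. Choose a continuous $G_l$ whose copula minimizes, to within $1/l$, the uniform distance to the empirical one. Then $C_{G_l}\to C_F$, so the type of $F$ is consistently recovered from the ranks alone.

\paragraph{Conditions on the underlying distribution -} Table~\ref{tab} lists the conditions for the estimators of \cite{BK19}. No moment is required in any case.

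\begin{table}[h]
\centering\small
\caption{Conditions under which the copula identifies the type of $F$ (all laws are continuous)}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Quantile estimator & Dispersion estimator & Condition on $F$ & Condition on $G$\\
\midrule
$x_{(k)}$, any $k$ & variance, MAD & $(I)$ & none\\
$x_{(\lceil n/2\rceil)}$ & MedianAD & $(I)$ & $(I)$\\
$\bar x$, $n\ge3$ & variance & $(P_4)$ & none\\
$\bar x$ & variance, MAD & $(P_4)$ on $\R$ & none\\
$\bar x+\kappa\hat\sigma_n$, $\kappa\ne0$ & variance, MAD & $(P_1)$ on $\R$ & $(P_1)$ on $\R$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Methods -} All proofs rely on samples of small dispersion. For Theorem~\ref{th:hist}, we show that the derivative of the monotone map carrying $F$ to $G$, wherever it exists, equals $\lim_{s\downarrow0}b(s)/s$, which does not depend on the point.

For Theorems~\ref{th:mean} and~\ref{th:ls}, we write the joint density in polar form and expand it at zero dispersion. This device comes from the independence problem \cite{Anosov,KLR,HH}, where the second-order term already shows that a smooth log-density is quadratic. Here the unknown functions $a$ and $b$ enter the expansion, and three further ingredients are used. First, a minimum principle for the mass of small intervals shows that $G$ has a density. Its smoothness follows by an adaptation of Schwarz's classical argument for symmetric second derivatives. Second, the fourth-order term has a first integral, \eqref{eq:first}, which controls the sign of $a'-1$. Third, since $F$ and $G$ both have total mass one, $a'-1$ must vanish if it has a constant sign.

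\section{Examples}\label{sec:ex}

\subsection{Gaussian, Student and Exponential Distributions}

For a Gaussian $F$, the mean is independent of every dispersion estimator. Theorem~\ref{th:mean}(a) then reduces to the characterization of the normal law by independence, among continuous laws. Likewise, for an exponential $F$ and $k=1$, Theorem~\ref{th:hist}(a) says that the shifted exponential laws are the only continuous laws whose sample minimum is independent of a given definite $D$. For a Student $F$, with any number of degrees of freedom, both theorems apply equally. This includes the Student(3) case, for which the correlation with the variance in \cite{BK19} is undefined.

The sample median and the MedianAD are asymptotically independent under regular symmetric laws (Falk \cite{Falk}), and so under all Gaussian and Student laws. By Theorem~\ref{th:hist}(b), their copulas under two such laws of different types nevertheless differ for every $n\ge2$. For this pair, the ability to discriminate is lost completely only in the limit.

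\subsection{Distributions that are not Identified}

The continuity of $G$ is needed in Theorem~\ref{th:hist}, since a geometric law also makes $X_{(1)}$ independent of $D$. Neither can one simply delete $(I)$ from Theorem~\ref{th:hist}, or $(P_4)$ from Theorem~\ref{th:mean}.

\begin{proposition}
For every $n\ge2$ there is an uncountable family of continuous distributions of pairwise different types with the following property. If $T$ is a sample quantile or the mean, and $D$ is the variance, the MAD or the MedianAD, then the copula of $(T,D)$ is the same for all members of the family.
\end{proposition}

\begin{proof}
Let $F_\theta$ be the law of $\sum_{j\ge0}\xi_j\theta^{3^j}$, where the $\xi_j$ are independent fair bits and $\theta>0$ is small. It is continuous. The ratio of the largest gap of its support to the diameter is $(1-u)/(1+u)$ with $u=\sum_{j\ge1}\theta^{3^j-1}$, so the types are different.

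Consider a power series in $\theta$ with integer coefficients bounded by $M$. For $\theta<1/(M+1)$, its sign is that of its first non-zero coefficient. Fix the bits of a sample. For $\theta<\theta_0(n)$, the orderings and signs that enter the definitions of $T$ and $D$ therefore do not depend on $\theta$. Hence a fixed multiple of each statistic is such a series, with $M$ depending only on $n$. For the variance this uses that the sums $3^i+3^j$, $i\le j$, are distinct. Decreasing $\theta_0(n)$, we see that the comparison of the values of a statistic on two samples depends on their bits only. So the probability integral transforms of $T$ and $D$ are the same functions of the bits for all $\theta<\theta_0(n)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under the conditions of Table~\ref{tab}, the dependence between a quantile estimator and a dispersion estimator, at one fixed sample size, determines the parent distribution up to location and scale. Characterization by independence is the special case of one particular copula. We have not settled the MedianAD paired with a non-central sample quantile or with the location-scale estimator. For supports other than $\R$, the location-scale estimator is covered only when it is the mean, $D$ is the variance and $n\ge3$.

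\appendix
\section*{APPENDIX}

We denote by $I$ the interior of the support of $F$, and by $J$ that of $G$ once it is known to be an interval. Under any continuous law, $D$ is almost surely positive and takes arbitrarily small values with positive probability. Hence (S) implies that $b(0+)=0$ and that $b(s)>0$ for $s>0$. In the three theorems, laws of the same type obviously satisfy (S), so only the converse is proved.

\section{Proofs of Subsection~\ref{ssec:hist}}

For $\tau:I\to\R$ and $y\in I^n$, write $\tau y=(\tau(y_1),\dots,\tau(y_n))$.

\begin{lemma}\label{lem:loc}
Let $D$ and $k$ be as in Theorem~\ref{th:hist}. Let $\tau$ be continuous and strictly increasing on $I$, and suppose that $\tau'(x)=\lambda\in[0,\infty]$ exists at some $x\in I$. Then, over all $y\in I^n$ with $y_{(k)}=x$, we have $D(\tau y)/D(y)\to\lambda$ as $D(y)\downarrow0$, and $D(\tau y)$ is bounded away from $0$ when $D(y)$ is.
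\end{lemma}

\begin{proof}
Let $\rho(y)$ be the $j$-th smallest of the $|y_i-y_{(k)}|$, with $j=n$ in case (a) and $j=\lfloor n/2\rfloor+1$ in case (b). To \emph{clip $y$ at radius $r$} means to replace each $y_i$ by the nearest point of $[y_{(k)}-r,y_{(k)}+r]$. There is a constant $M$ such that:
\begin{itemize}
\item[(i)] $\rho/M\le D\le M\rho$;
\item[(ii)] if $y$ and $y'$ agree after clipping at some radius $r>MD(y)$, then $D(y')=D(y)$.
\end{itemize}
In case (a), (i) follows from \eqref{eq:L}, and the hypothesis of (ii) then forces $y'=y$. In case (b), take $M=3$ and put $d=D(y)$. The middle order statistics are within $d$ of the median $\hat\nu$, and the $j$ smallest deviations from $\hat\nu$ are at most $2d$. Hence $\rho\le3d$. An interval containing $j$ observations contains $\hat\nu$, so $d\le2\rho$. In (ii), the two samples have the same median, and the observations in which they differ deviate from it by at least $r-d>2d$. So the $j$ smallest deviations are the same.

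For small $\rho=\rho(y)$, the number $\rho(\tau y)$ lies between the two values $|\tau(x\pm\rho)-\tau(x)|$. If $\rho(y)\ge r$ and $x\pm r\in I$, it is at least $\min_\pm|\tau(x\pm r)-\tau(x)|$. By (i), this proves the second assertion, and the first one when $\lambda\in\{0,\infty\}$.

Let $0<\lambda<\infty$, put $d=D(y)$, and let $y^\circ$ be $y$ clipped at radius $(M+1)d$. By (ii), $D(y^\circ)=d$. Since $\tau(y_i^\circ)=\tau(x)+\lambda(y_i^\circ-x)+o(d)$, homogeneity and uniform continuity on compact sets give $D(\tau y^\circ)=\lambda d+o(d)$. The samples $\tau y^\circ$ and $\tau y$ agree after clipping at a radius $(M+1)\lambda d+o(d)$. By (ii), $D(\tau y)=D(\tau y^\circ)$ for small $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hist}]
Let $q_G$ be the quantile function of $G$. The map $\tau=q_G\circ F$ is strictly increasing on $I$, and we may take $Y=\tau X$. Put $V=D(X)$ and $W=D(\tau X)$. The variables $a(X_{(k)})$ and $\tau(X_{(k)})$ are non-decreasing functions of the same variable and have the same law, so they are almost surely equal. As $\tau$ is injective, (S) becomes
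\begin{equation}\label{eq:cond}
(X_{(k)},b(V))\overset{d}{=}(X_{(k)},W).
\end{equation}

\step{Step 1: $\tau$ is continuous.} In case (b) this is condition $(I)$ for $G$. In case (a), suppose that $\tau$ jumps at $x_0$, and choose $s>0$ with $Lb(s)$ smaller than the jump. Let $k\ge2$ and $A=(x_0,x_0+\delta)$. By \eqref{eq:cond} and \eqref{eq:L},
\[
\P(X_{(k)}\in A,V\le s)\le\P(X_{(k)}\in A,W\le b(s))\le\P(X_{(1)}\in A,X_{(k)}\in A)\le n^2F(A)^2.
\]
Fix $r<s/(3L)$ with $[x_0-r,x_0+2r]\subset I$, and let $\delta<r$. Placing one observation in $A$, $k-1$ in $(x_0-r,x_0)$ and $n-k$ in $(x_0+r,x_0+2r)$ shows that the left side is at least a fixed positive multiple of $F(A)$. This is a contradiction as $\delta\downarrow0$. For $k=1$, use $A=(x_0-\delta,x_0)$ and $X_{(n)}$.

\step{Step 2: Conditioning on the sample quantile.} For $x\in I$, let $\P_x$ be the law of a sample made of $x$, of $k-1$ independent draws from $F$ conditioned on $(-\infty,x)$, and of $n-k$ from $F$ conditioned on $(x,\infty)$. Up to order, this is the law of $X$ given $X_{(k)}=x$, and it is weakly continuous in $x$. By \eqref{eq:cond}, $b(V)$ and $W$ have the same law under $\P_x$ for a dense set of $x$. For these $x$ and all small $s>0$,
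\begin{equation}\label{eq:ineq}
\P_x(W\ge b(s))\ge\P_x(V>s),\qquad \P_x(W\le b(s))\ge\P_x(V<s).
\end{equation}
By Step 1, the events on the larger sides are closed, while those on the smaller sides are open. So \eqref{eq:ineq} holds for every $x\in I$. Moreover, the support of $\P_x$ contains, up to order, all $y\in I^n$ with $y_{(k)}=x$. Contracting such a sample towards $x$ shows that $\P_x(s<V<s')>0$ for all small $0<s<s'$.

\step{Step 3: The derivative of $\tau$.} Suppose that $\tau'(x)=\lambda\in[0,\infty]$ exists. Let $\lambda<\lambda_1<\lambda_2<\infty$. By Lemma~\ref{lem:loc}, for small $s$ we have $W<\lambda_2s$ on $\{V\le\lambda_2s/\lambda_1\}$, $\P_x$-almost surely. If $b(s)\ge\lambda_2s$, then \eqref{eq:ineq} gives $\P_x(V>\lambda_2s/\lambda_1)\ge\P_x(V>s)$, contradicting Step 2.

Similarly, let $0<\lambda_2<\lambda_1<\lambda$. For small $s$ we have $W>\lambda_2s$ on $\{V\ge\lambda_2s/\lambda_1\}$. If $b(s)\le\lambda_2s$, then $\P_x(V<\lambda_2s/\lambda_1)\ge\P_x(V<s)$, which is again impossible.

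Hence $b(s)/s\to\lambda$ as $s\downarrow0$, and $\lambda$ does not depend on $x$. Both $\tau$ and $\tau^{-1}$ have a finite derivative almost everywhere. It follows that $0<\lambda<\infty$, and that $\tau'=\lambda$ and $(\tau^{-1})'=1/\lambda$ almost everywhere. An increasing function grows by at least the integral of its derivative. Thus, for $x<x'$, we have both $\tau(x')-\tau(x)\ge\lambda(x'-x)$ and $x'-x\ge(\tau(x')-\tau(x))/\lambda$. So $\tau$ is affine.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:cont}]
Weak convergence to a continuous law implies convergence of the copulas, because $(T,D)$ is continuous and the limiting margins are continuous. This proves one direction.

Assume that $C_{G_j}\to C_F$. Realize all samples from the same uniform variables $U_1,\dots,U_n$ through the quantile functions $q_j=q_{G_j}$ and $q_F$. Let $Z_j$ and $Z$ be the probability integral transforms of $D$, and let $d_j(v)>0$ be the $v$-quantile of $D$ under $G_j$. The assumption means that $(U_{(k)},Z_j)$ converges in law to $(U_{(k)},Z)$. Considering samples with all $U_i\in(u,u')$ gives
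\begin{equation}\label{eq:low}
d_j(v)\le L\,(q_j(u')-q_j(u))\qquad\text{whenever }v<(u'-u)^n.
\end{equation}
For a reverse bound, let $k\ge2$; the case $k=1$ is symmetric. Fix $v\in(0,1)$ and a compact interval $K\subset(0,1)$. As in Step 1 above, there is $c>0$ such that $\P(u<U_{(k)}<u+\delta,\,Z\le v)\ge c\delta$ for all $u\in K$ and small $\delta$. The probability that two of the $U_i$ lie in $(u-\delta,u+\delta)$ is at most $2n^2\delta^2$. Fix a small $\delta<c/(2n^2)$. For each $u\in K$ and all large $j$, the event $\{U_{(1)}\le u-\delta,\ U_{(k)}>u,\ Z_j\le v\}$ then has positive probability. Hence $q_j(u)-q_j(u-\delta)\le Ld_j(v)$. Summing over finitely many $u$, the increment of $q_j$ over $K$ is $O(d_j(v))$.

Together with \eqref{eq:low}, this shows that the increments of $q_j$ over any two fixed non-degenerate compact subintervals of $(0,1)$ are of the same order. Normalize $G_j$ and $F$ to have median $0$ and interquartile range $1$. By Helly's theorem, every subsequence of $(q_j)$ has a further subsequence converging, at continuity points, to a finite and strictly increasing function. The corresponding weak limit $G$ is continuous, and $C_G=C_F$. By Theorem~\ref{th:hist}, $G$ has the type of $F$. In particular $q_G$ is continuous, so the normalization passes to the limit and $G=F$.
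\end{proof}

\section{Proofs of Subsection~\ref{ssec:ls}}

\subsection{The Joint Density at Small Dispersion}

Let $D$ be definite. The set $\Sigma=\{\sigma\in\R^n:T(\sigma)=0,\ D(\sigma)=1\}$ is compact, and each non-constant vector is uniquely of the form $t\one+s\sigma$ with $t\in\R$, $s>0$, $\sigma\in\Sigma$. By translation invariance and scaling, Lebesgue measure becomes $C_0s^{n-2}\,dt\,ds\,\omega(d\sigma)$. Here $\omega$ is a probability measure with support $\Sigma$, and we denote integration against it by $\langle\cdot\rangle$. If $F$ has density $f$, then $(T(X),D(X))$ has density
\begin{equation}\label{eq:polar}
C_0\,s^{n-2}H_f(t,s),\qquad H_f(t,s)=\Big\langle\prod_{i=1}^nf(t+s\sigma_i)\Big\rangle.
\end{equation}
We write $\pi_j(\sigma)=\sum_i\sigma_i^j$ and $m_j=\langle\pi_j\rangle$. Where $f$ and $g$ are positive, we set $\varphi=\log f$, $\psi=\log g$ and
\[
\Lambda_f(t,s)=\log\frac{H_f(t,s)}{f(t)^n}=\log\Big\langle\exp\sum_i\big(\varphi(t+s\sigma_i)-\varphi(t)\big)\Big\rangle .
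\]

\begin{lemma}\label{lem:transfer}
Let $F$ and $G$ satisfy $(P_r)$ for some $r\ge0$, and let \textup{(S)} hold with $a$ a homeomorphism from $I$ onto $J$. Then $a$ is $C^{r+1}$ with $a'>0$, and $b$ is $C^{r+1}$ on some $[0,s_0)$ with $b'(0)>0$. Rescale $G$ so that $b'(0)=1$. Then, for each $t\in I$ and all small $s$,
\begin{align}
f(t)^n&=g(a(t))^n\,a'(t),\label{eq:zero}\\
\Lambda_f(t,s)&=\Lambda_g(a(t),b(s))+\Delta(s),\qquad \Delta(s)=\log\big(b'(s)\,(b(s)/s)^{n-2}\big).\label{eq:main}
\end{align}
If $a'-1$ does not change sign, then $a'\equiv1$, and $F$ and $G$ are of the same type.
\end{lemma}

\begin{proof}
The laws of $D(X)$ and $D(Y)$ have no atoms, and their supports are intervals starting at $0$. So $b$ is continuous and strictly increasing. For $t_1<t_2$ in $I$ and small $s$, (S) gives
\[
\int_{t_1}^{t_2}\!\!\int_0^sH_f(t,u)u^{n-2}\,du\,dt=\int_{a(t_1)}^{a(t_2)}\!\!\int_0^{b(s)}H_g(t,u)u^{n-2}\,du\,dt .
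\]
For fixed $s$, the two sides are $C^{r+1}$ functions of $t_2$ and $a(t_2)$ respectively, with positive derivatives. This gives the claim on $a$. For fixed $t_1,t_2$, the left side is $\int_0^su^{n-2}A(u)\,du=s^{n-1}A_1(s)$, where $A$ and $A_1$ are positive and $C^r$ up to $0$. Its $(n-1)$-th root has the positive $C^r$ derivative $AA_1^{(2-n)/(n-1)}/(n-1)$. The same is true of the right side as a function of $b(s)$, which gives the claim on $b$.

Differentiating in $t_2$ and $s$ yields $H_f(t,s)=H_g(a(t),b(s))\,a'(t)\,e^{\Delta(s)}$. Letting $s\downarrow0$ gives \eqref{eq:zero}, and \eqref{eq:main} follows. Finally, by \eqref{eq:zero},
\[
\int_If\,(a')^{1-1/n}=\int_I(g\circ a)\,a'=1=\int_If .
\]
If $a'-1$ has a constant sign, this forces $a'\equiv1$, and then $f=g\circ a$ is a translate of $g$.
\end{proof}

From now on we assume $b'(0)=1$ whenever the lemma applies. The roles of $F$ and $G$ can then be exchanged, which replaces $a$ and $b$ by their inverses. For $r\ge1$ we put
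\[
\eta=f^n-(g\circ a)^n=(a'-1)(g\circ a)^n,\qquad z=\psi'\circ a-\varphi' .
\]
Thus $\eta$ has the sign of $a'-1$, and \eqref{eq:zero} gives
\begin{equation}\label{eq:eta}
\eta'=-nf^nz .
\end{equation}
We write $b_j$ for the Taylor coefficients of $b$ at $0$. If $b_2=\dots=b_{j-1}=0$, where $2\le j\le r+1$, then
\begin{equation}\label{eq:Delta}
\Delta(s)=(n+j-2)\,b_js^{j-1}+o(s^{j-1}).
\end{equation}

\subsection{The Sample Mean}

Here $\pi_1=0$ on $\Sigma$, and $m_3=0$ because $\omega$ is invariant under $\sigma\mapsto-\sigma$. Put $h=\varphi''$ and $v=\langle\pi_2^2\rangle-m_2^2$. Under $(P_4)$, Taylor's formula gives
\begin{equation}\label{eq:exp}
\Lambda_f(t,s)=\frac{m_2}{2}h(t)s^2+\Big(\frac{m_4}{24}h''(t)+\frac v8h(t)^2\Big)s^4+o(s^4).
\end{equation}

\begin{lemma}\label{lem:reg}
Let $T(x)=\bar x$ and let $D$ be definite. If $F$ satisfies $(P_4)$, $G$ is continuous and \textup{(S)} holds, then $G$ satisfies $(P_4)$ and $a$ is a homeomorphism from $I$ onto $J$.
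\end{lemma}

\begin{proof}
Write $B(x,\eps)=(x-\eps,x+\eps)$.

\step{Step 1: The support.} Let $x$ be in the support of $T(Y)$ and let $\eps>0$. The interval $a^{-1}(B(x,\eps))\subset I$ has positive length. By \eqref{eq:polar} and $b(0+)=0$, we get $\P(T(Y)\in B(x,\eps),\,D(Y)\le\eps)>0$. By \eqref{eq:L}, $x$ lies in the support of $G$. That support is therefore closed under taking means of $n$ points, so it is an interval, and it equals the support of $T(Y)$. Since $T(Y)$ has no atoms, $a$ is a homeomorphism from $I$ onto $J$.

Put $\nu(A)=\int_{a^{-1}(A)}f^n$ and $b^-(\eps)=\sup\{s:b(s)\le\eps\}$. Then $b^-(\eps)$ is positive and tends to $0$ with $\eps$. Uniformly over Borel subsets $A$ of a compact subset of $J$, as $\eps\downarrow0$,
\begin{equation}\label{eq:prod}
\begin{split}
\P(T(Y)\in A,\,D(Y)\le\eps)&=C_0\int_{a^{-1}(A)}\int_0^{b^-(\eps)}H_f(t,s)s^{n-2}\,ds\,dt\\
&=\frac{C_0+o(1)}{n-1}\,\nu(A)\,b^-(\eps)^{n-1}.
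\end{split}
\end{equation}

\step{Step 2: Existence of a density.} Fix a compact interval $K\subset J$ of length $|K|>0$. The constants in $\lesssim$ and $\gtrsim$ may depend on $K$, but not on $x\in K$ or on the small number $\eps$. Put $\ell(\eps)=\inf_{x\in K}G(B(x,2\eps))$, which is positive. Fix a small $r_0$, and then a small $r$ with $4nr<|K|$ and $4nLr<r_0$.

Let $x$ lie in the right half of $K$. With probability $\gtrsim1$, all of $Y_2,\dots,Y_n$ lie in $(x+r,x+2r)$. In that case $y=nx-Y_2-\dots-Y_n$ belongs to $K$. If moreover $Y_1\in B(y,2\eps)$, then $T(Y)\in B(x,\eps)$ and $D(Y)\le r_0$. The left half of $K$ is treated symmetrically. By \eqref{eq:prod} at level $r_0$, we obtain $\nu(B(x,\eps))\gtrsim\ell(\eps)$. Using \eqref{eq:L} and \eqref{eq:prod} again,
\[
G(B(x,2\eps))^n\ge\P\big(T(Y)\in B(x,\eps),\,D(Y)\le\eps/L\big)\gtrsim\ell(\eps)\,b^-(\eps/L)^{n-1}.
\]
Taking the infimum over $x\in K$ gives the first inequality in
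\begin{equation}\label{eq:min}
b^-(\eps/L)\lesssim\ell(\eps)\lesssim\eps .
\end{equation}
The second holds because $K$ contains $\gtrsim1/\eps$ disjoint intervals of length $4\eps$. Consequently,
\[
G(B(x,\eps))^n\le\P\big(T(Y)\in B(x,\eps),\,D(Y)\le2L\eps\big)\lesssim\nu(B(x,\eps))\,\eps^{n-1}.
\]
Since $\int_K\nu(B(x,\eps))\,dx\lesssim\eps$, the functions $G(B(\cdot,\eps))/(2\eps)$ are bounded in $L^n(K)$. By weak compactness, $G$ has a density $g\in L^n_{\rm loc}(J)$.

\step{Step 3: Continuity and positivity.} By H\"older's inequality and the continuity of translations in $L^n$, we have $H_g(\cdot,\eps)\to g^n$ in $L^1_{\rm loc}(J)$. For a non-degenerate compact interval $A\subset J$, the left side of \eqref{eq:prod} is therefore asymptotic to $\frac{C_0}{n-1}\eps^{n-1}\int_Ag^n$. It follows that $b^-(\eps)/\eps$ has a finite positive limit and that $\nu$ is a constant multiple of $g^n\,dx$. Now \eqref{eq:min} gives $\ell(\eps)\gtrsim\eps$, so $g\gtrsim1$ almost everywhere on $K$.

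Fix a small $\eps$ and view \eqref{eq:prod} as a measure in $A\subset K$. By the first equality there, its density with respect to $\nu$ is continuous and positive. Its Lebesgue density is proportional to
\[
x\longmapsto\int_{\{\bar y=0,\ D(y)\le\eps\}}\prod_{i=1}^ng(x+y_i)\,dy .
\]
Each coordinate $y_i$ has a bounded marginal density on this bounded part of a hyperplane. So this function is continuous, again by H\"older's inequality. Hence $g$ has a continuous positive version on $J$, and Lemma~\ref{lem:transfer} applies with $r=0$.

\step{Step 4: Smoothness.} By \eqref{eq:main} and \eqref{eq:exp},
\[
\Lambda_g(a(t),b(s))=\tfrac12m_2h(t)s^2-\Delta(s)+o(s^2).
\]
If $\chi$ is $C^2$ and $\psi-\chi$ has a local maximum at $a(t)$, then the left side is at most $\frac12m_2\chi''(a(t))s^2+o(s^2)$, because $\pi_1=0$ and $b(s)\sim s$. At a local minimum the inequality is reversed. Every continuous function is touched at some point from above, and at some point from below, by a parabola. So $\Delta(s)/s^2$ is bounded as $s\downarrow0$. Let $m_2c/2$ be one of its limit points. Then $\chi''\ge h\circ a^{-1}-c$ at every local maximum of $\psi-\chi$, and $\chi''\le h\circ a^{-1}-c$ at every local minimum.

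Choose $\Psi$ with $\Psi''=h\circ a^{-1}-c$, and let $\delta>0$. The function $\psi(x)-\Psi(x)+\delta x^2$, minus any affine function, has no local maximum, so it is convex. In the same way, $\psi(x)-\Psi(x)-\delta x^2$ is concave. Letting $\delta\downarrow0$, we find that $\psi-\Psi$ is affine. Thus $\psi$ is $C^2$ and $\psi''=h\circ a^{-1}-c$. Lemma~\ref{lem:transfer} with $r=2$ shows that $a$ is $C^3$. Since $h$ is $C^2$, $\psi$ is $C^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mean}]
By Lemma~\ref{lem:reg}, Lemma~\ref{lem:transfer} applies with $r=4$. We are free to exchange $F$ and $G$, and to reflect both.

\step{Part 1 - A first integral.} Put $\tilde h=\psi''$, and compare powers of $s$ in \eqref{eq:main}, using \eqref{eq:Delta} and \eqref{eq:exp}. The terms in $s$ and $s^3$ give $b_2=b_4=0$. The term in $s^2$ gives
\begin{equation}\label{eq:two}
h-\tilde h\circ a=c,\qquad c=2(n+1)b_3/m_2 .
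\end{equation}
Let $\Delta_4$ be the coefficient of $s^4$ in $\Delta$. Since $b(s)^2=s^2+2b_3s^4+o(s^4)$, the term in $s^4$ gives
\[
\frac{m_4}{24}(h''-\tilde h''\circ a)+\frac v8\big(h^2-(h-c)^2\big)=m_2b_3(h-c)+\Delta_4 .
\]
Hence there are constants $\alpha,\beta$ with
\begin{equation}\label{eq:four}
h''-\tilde h''\circ a=\alpha h+\beta,\qquad \alpha=\frac{24}{m_4}\Big(m_2b_3-\frac{vc}4\Big).
\end{equation}
If $b_3=0$, then $c=\alpha=0$ and $\beta=24(n+3)b_5/m_4$.

By \eqref{eq:two}, $h'=(\tilde h'\circ a)\,a'$. The derivative of $(h')^2-(\tilde h'\circ a)^2$ is therefore $2h'(h''-\tilde h''\circ a)=2h'(\alpha h+\beta)$. So, for some constant $\gamma$, we have on all of $I$
\begin{equation}\label{eq:first}
(h')^2\,\big(1-(a')^{-2}\big)=P(h),\qquad P(y)=\alpha y^2+2\beta y+\gamma .
\end{equation}
Exchanging $F$ and $G$ replaces $P(y)$ by $-P(y+c)$. From \eqref{eq:two} we also get
\begin{equation}\label{eq:z}
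z'=(h-c)(a'-1)-c .
\end{equation}
We record three facts.
\begin{itemize}
\item[(i)] \emph{If $a'=1$ on an interval, then $a'\equiv1$.} On that interval $\eta=z=0$, so $c=0$ by \eqref{eq:z}. Then \eqref{eq:eta} and \eqref{eq:z} form the homogeneous linear system $\eta'=-nf^nz$, $z'=h\,(g\circ a)^{-n}\eta$. By uniqueness, $\eta\equiv0$.
\item[(ii)] \emph{If $P$ is constant, then $a'\equiv1$ or $h$ is constant.} If $P$ is a non-zero constant, then $a'-1$ has a constant sign by \eqref{eq:first}, and Lemma~\ref{lem:transfer} applies. If $P=0$ and $h$ is not constant, then $a'=1$ on an interval, and (i) applies.
\item[(iii)] \emph{An end of $I$ is finite if and only if the same end of $J$ is.} If $\inf I$ is finite, then $D\le Ln(T-\inf I)$. So $\P(T<t,D>s)=0$ for some $t,s$ with $\P(T<t)>0$ and $\P(D>s)>0$. If $\inf I=-\infty$, there are no such $t,s$. This property is preserved by the homeomorphisms $a$ and $b$. The right end is symmetric.
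\end{itemize}

\step{Part 2 - The case $I=\R$.} Here $J=\R$ by (iii). If $h$ is constant, so is $\tilde h$; both laws are then normal and we are done. Suppose that $h$ is not constant. By (ii), we may assume that $P$ is not constant and, exchanging $F$ and $G$ if needed, that its leading coefficient is positive. We claim that
\begin{equation}\label{eq:claim}
P(h(t))\le0\quad\text{for all }t .
\end{equation}
Suppose that $P(h(t_0))>0$. By \eqref{eq:first}, wherever $P(h)>0$ we have $a'>1$ and $(h')^2\ge P(h)$.

If $P$ is non-decreasing on $[h(t_0),\infty)$, move from $t_0$ in the direction in which $h$ increases. Along this half-line $(h')^2\ge P(h(t_0))$, so $\varphi''=h\to+\infty$. This contradicts the integrability of $f$.

Otherwise $\alpha>0$ and $P$ is decreasing on $(-\infty,h(t_0)]$. In the same way, $h$ then decreases strictly to $-\infty$ along a half-line, on which $a'>1$. After reflecting and moving $t_0$ along this half-line, we may take it to be $[t_0,\infty)$, with $h<0$ and $(c-h)P(h)\ge\alpha|h|^3/2$ on it. There $0<\eta\le f^n$. As $f$ is integrable, $\eta$ cannot be eventually non-decreasing. By \eqref{eq:eta}, there are thus $t_j\to\infty$ with $z(t_j)>0$. Integrating \eqref{eq:z} gives
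\[
\int_{t_0}^{t_j}(c-h)(a'-1)\,dt\le z(t_0)-c\,(t_j-t_0).
\]
Since $a'-1\ge\frac12(1-(a')^{-2})=P(h)/(2(h')^2)$, it follows that $\int_{t_0}^{t_j}|h|^3/(h')^2\,dt=O(t_j)$. The function $w=|h|^{-1/2}$ is positive and decreasing, with $(w')^{-2}=4|h|^3/(h')^2$. By H\"older's inequality,
\[
t_j-t_0\le\Big(\int_{t_0}^{t_j}|w'|\Big)^{2/3}\Big(\int_{t_0}^{t_j}(w')^{-2}\Big)^{1/3}=O(t_j^{1/3}),
\]
which is absurd. This proves \eqref{eq:claim}.

Suppose now that $a'>1$ on some interval. By \eqref{eq:first} and \eqref{eq:claim}, $h$ equals a constant $h_0$ there, with $P(h_0)=0$. By \eqref{eq:two} and \eqref{eq:four}, also $P'(h_0)=0$. So $P(y)=\alpha(y-h_0)^2$ with $\alpha>0$, and \eqref{eq:claim} makes $h$ constant on $\R$, which was excluded. Hence $a'\le1$ everywhere, and Lemma~\ref{lem:transfer} concludes. This proves (a), and (b) when $I=\R$.

\step{Part 3 - A finite endpoint.} Let $n\ge3$ and, without loss of generality, $D(x)^2=\sum_i(x_i-\bar x)^2$. Then $\omega$ is uniform on the unit sphere of the hyperplane $\{\bar\sigma=0\}$, so
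\[
m_2=1,\qquad v=0,\qquad m_4=n\Big(\frac{n-1}n\Big)^2\frac{3}{(n-1)(n+1)}=\frac{3(n-1)}{n(n+1)} .
\]
By (iii), after reflection and translations we may assume $\inf I=\inf J=0$. Put $N=\sqrt{n(n-1)}$. Non-negative samples satisfy $D\le NT$, with equality at $(x,0,\dots,0)$. For small $t$, the essential supremum of $D$ on $\{T<t\}$ is thus $Nt$, under $F$ as well as under $G$. By (S), $b(Nt)=Na(t)$, and so
\begin{equation}\label{eq:corner}
a'(t)=b'(Nt)\qquad\text{for small }t>0 .
\end{equation}
In particular, $a'$ is $C^4$ up to $0$. Put $E=1-(a')^{-2}$. Logarithmic differentiation of \eqref{eq:zero} gives $\psi'\circ a=\varphi'/a'-a''/(n(a')^2)$. Differentiating again and using \eqref{eq:two}, we obtain
\begin{equation}\label{eq:lin}
Eh+\tfrac12E'\varphi'=R,\qquad R=c-\frac1{na'}\Big(\frac{a''}{(a')^2}\Big)' .
\end{equation}
Where $E>0$, this reads $(\sqrt E\,\varphi')'=R/\sqrt E$. We now show that \eqref{eq:lin} and \eqref{eq:first} are incompatible as $t\downarrow0$ unless $b_3=b_5=0$. Exchanging $F$ and $G$ reverses the sign of the first non-zero coefficient among $b_3,b_5$, so we may take it positive.

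\emph{Suppose $b_3>0$.} By \eqref{eq:corner}, $a'-1\sim\delta t^2$ with $\delta=3N^2b_3$. Thus $E\sim2\delta t^2$, $E'\sim4\delta t$, and
\[
R\to R_0=c-2\delta/n=-4(n-2)b_3\ne0 .
\]
Then \eqref{eq:lin} gives $\varphi'\sim R_0\log t/(2\delta t)$ and $h\sim-R_0\log t/(2\delta t^2)$. In particular, $\log|h|\sim2\log(1/t)$. But $|h|\to\infty$, so \eqref{eq:first} with $\alpha=24b_3/m_4$ gives
\[
\Big(\frac{t\,h'}{h}\Big)^2\longrightarrow\frac{\alpha}{2\delta}=\frac{4(n+1)}{3(n-1)^2}\le\frac43 .
\]
Hence $\log|h|\le(\sqrt{4/3}+o(1))\log(1/t)$, a contradiction.

\emph{Suppose $b_3=0$ and $b_5>0$.} Now $c=\alpha=0$ and $\beta>0$, while $a'-1\sim\delta t^4$ with $\delta=5N^4b_5$. Thus $E\sim2\delta t^4$, $E'\sim8\delta t^3$ and $R\sim-12\delta t^2/n$. By \eqref{eq:lin}, $\sqrt E\,\varphi'=C-6\sqrt{2\delta}\,t/n+o(t)$ for some constant $C$. Using \eqref{eq:lin} once more,
\begin{equation}\label{eq:alt}
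|h|\ \text{is of exact order }t^{-3}\ \text{ if }C\ne0,\qquad h\sim\frac6{nt^2}\ \text{ if }C=0 .
\end{equation}
Near $0$ we have $P(h)=2\beta h+\gamma\ge0$, so $h\to+\infty$. By \eqref{eq:first}, $|(\sqrt{P(h)}\,)'|=\beta/\sqrt E$ near $0$. Hence $\sqrt{P(h)}\sim\beta/(\sqrt{2\delta}\,t)$, that is,
\[
h\sim\frac{\beta}{4\delta t^2}=\frac{(n+1)(n+3)}{15(n-1)^3}\cdot\frac6{nt^2}.
\]
The first factor is at most $1/5$ for $n\ge3$, which contradicts \eqref{eq:alt}.

Therefore $b_3=b_5=0$, so $c=0$ and $P$ is constant. By (ii), it remains to treat a constant $h$, in which case $\tilde h=h$. Then $\Lambda_f(t,s)=hs^2/2$ exactly for small $s$, and likewise for $g$. Equation \eqref{eq:main} becomes
\[
e^{hs^2/2}s^{n-2}=e^{hb(s)^2/2}\,b(s)^{n-2}\,b'(s).
\]
Integrating from $0$ gives $b(s)=s$ for small $s$. By \eqref{eq:corner} and (i), $a'\equiv1$, and Lemma~\ref{lem:transfer} concludes.
\end{proof}

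\subsection{Other Quantile Estimators}

\begin{proof}[Proof of Theorem~\ref{th:ls}]
By \eqref{eq:polar}, $T(X)$ and $T(Y)$ have continuous laws with support $\R$. So $a$ is a homeomorphism of $\R$, and Lemma~\ref{lem:transfer} applies. It suffices to show that $\eta$ does not change sign.

\step{Part 1 - The case $m_1\ne0$.} This includes (a), because $\pi_1(\sigma)=n(\bar\sigma-T(\sigma))$ then has a constant sign and does not vanish identically on $\Sigma$. We have $\Lambda_f(t,s)=m_1\varphi'(t)s+o(s)$. The term in $s$ of \eqref{eq:main} gives $-m_1z=nb_2$, so $z$ is constant and $\eta$ is monotone by \eqref{eq:eta}. A positive limit of $\eta$ at $+\infty$ would contradict the integrability of $f$, and a negative limit that of $g$. So the limit is $0$, and $\eta$ does not change sign.

\step{Part 2 - The case $m_1=0$ under (b).} Now $b_2=0$, and the term in $s^2$ of \eqref{eq:main} gives
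\[
\varphi''+\theta(\varphi')^2=\big(\psi''+\theta(\psi')^2\big)\circ a+c,\qquad\theta=\langle\pi_1^2\rangle/m_2,
\]
for a constant $c$. At a critical point of $\eta$ we have $z=0$, hence $\psi''\circ a=\varphi''-c$, and
\[
\eta''=-nf^nz'=-nf^n\big(\varphi''(a'-1)-ca'\big).
\]
Both $f$ and $g$ have lower limit $0$ at $\pm\infty$. So if $\eta$ takes a positive value, it has a positive local maximum. At that point $\varphi''(a'-1)<0$ and $\eta''\le0$, which forces $c<0$. If $\eta$ takes a negative value, it has a negative local minimum, which in the same way forces $c>0$. Hence $\eta$ does not change sign.
\end{proof}

\end{document}
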